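# Critical Sample Sizes of an Integer Modular Acyclic Additive Noise Model and its Discovery from Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

In an integer modular acyclic additive noise (IMAN) model, each of $d$ variables is a function of its parents plus noise, modulo $m$. It has been suggested that finding its structure takes about $m^d$ samples, the size of the frequency table. We determine the exact exponents of the critical sample sizes when the graph is dense and random, the mechanisms are uniformly random, and the noises share one law. The causal order and the edges have separate thresholds. The order never needs more than about the square root of the size of the largest mechanism table, and it becomes easier as the noise vanishes. The edges become harder, and can need exponentially more than $m^d$ samples. We also find a threshold for each pair of variables, and hence the best attainable accuracy at every exponential sample size. One algorithm, which knows neither the noise law nor the edge density, attains all the thresholds.

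## 1. Introduction

We study how many samples it takes to infer the causal structure among $d$ variables with values in $\mathcal M=\{0,\dots,m-1\}$, $m\ge2$. Suppose that

$$X_i=f_i(X_{\pi(i)})+e_i \pmod m,\qquad i=1,\dots,d,$$

where the noises $e_i$ are independent and $\pi(i)\subseteq\{1,\dots,i-1\}$ is the parent set of $i$ in a directed acyclic graph $G$. This is the IMAN model of Suzuki, Inazumi, Washio and Shimizu [1].

Their algorithm works on the frequency table, which has $m^d$ cells. They evaluate it on random graphs with a common noise law, measure errors of order and of edges separately, and conclude that the critical sample size is about $m^d$. We ask what the critical size is for the problem itself, and whether it is the same for the order and the edges.

We use their experimental design. It leaves the law of the mechanisms unspecified, and we take that law to be uniform.

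- Each edge $j\to i$, $j<i$, is present independently with probability $\rho\in(0,1)$.
- The entries of the tables $f_i$ are independent and uniform on $\mathcal M$.
- The noises share a law $q$, which is neither uniform nor a point mass.
- The data are $n=\lceil e^{\alpha d}\rceil$ rows, drawn independently given the graph and the tables. The columns are shuffled uniformly at random.

We fix $m,\rho,q$ and $\alpha>0$, and let $d\to\infty$. Logarithms are natural. Put $\Sigma=\{a:q_a>0\}$ and

$$R=\rho\log m,\qquad \Lambda(\beta)=\log\sum_{a\in\Sigma}q_a^\beta,\qquad \sigma=\sum_a q_a^2,\qquad H_2=-\log\sigma .$$

Thus $1/m<\sigma<1$, and the largest table has $e^{Rd+o(d)}$ entries. The contributions are:

1. to show that the critical values of $\alpha$ for the order and for the graph are
$$\alpha_O=\tfrac12\min\{R,H_2\},\qquad \alpha_G=\sup_{0<\beta\le1}\frac{R/2-\Lambda(\beta)}{\beta};$$
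2. to find the critical value for each pair of variables, and the limit of the best attainable accuracy;
3. to give an algorithm that attains these thresholds in time polynomial in $n$.

Section 2 discusses earlier work. Section 3 states the results and Section 4 gives the algorithm. Section 5 evaluates the thresholds numerically. The longer proofs are in the appendices.

## 2. Related Works and Discussion

Peters et al. [2] introduced cyclic additive noise models, and Inazumi et al. [3] treated the multivariate binary case. The identifiability results of [1–3] concern a known joint law. We use none of them.

Ordering variables from the top by comparing residuals is familiar under equal variances [4]. Gao and Aragam [5] extend the idea to discrete networks, under a condition that covers equal noise entropies. Their sample bound is exponential in the size of the Markov boundaries, and they leave lower bounds open. Our ordering step follows the same idea, but it estimates no table indexed by a large parent set. Ordering criteria special to random graphs are studied in [6].

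The closest result on parent sets is due to Beretta, Harms and Koch [7]. Suppose a noiseless Boolean function depends on $k$ of $d$ variables. They show that finding $k$ variables on which it can be approximated to small constant error takes

$$\Theta\Big(\sqrt{2^k\log\tbinom dk}+\log\tbinom dk\Big)$$

samples. This is the birthday bound, which corresponds to our exponent $R/2$, and their argument also rests on pairs of samples that agree on a candidate set. Here the variables are themselves outputs of the network, their order is unknown, and we want the parents themselves. The birthday exponent can then be too large for the order and too small for the edges. We know of no earlier sharp threshold for either task in this model.

Several tools are borrowed. Collision counting comes from distribution testing [8], and $H_2$ governs the longest common prefix of random words [9]. Our model resembles a random tree code, and the use of $\min\{1,x\}\le x^\beta$ is Gallager's [10]. Following the disagreements of two rows is the damage spreading method of random Boolean networks [11]. The change of regime in Lemma 2(3) is analogous to freezing in [12].

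## 3. Analysis on Critical Sample Sizes

Variables are named by their true indexes, which the estimator does not see. We write $[k]=\{1,\dots,k\}$, and "whp" means with probability tending to one. We begin with two lemmas that explain the form of the theorems.

Two rows are a *witness* for $(j,i)$ if they agree on $\pi(i)\setminus\{j\}$ and differ at $j$.

**Lemma 1.** *Let $j<i$. If the data contain no witness for $(j,i)$, then the probability of $j\to i$, given the data, the true order and all other edges, is $\rho$.*

Proof. The likelihood of the graph is a product over columns. The factor of column $i$ is

$$\prod_{C}\frac1m\sum_{b\in\mathcal M}\ \prod_{r\in C}q_{x_i^{(r)}-b},$$

where $C$ runs over the classes of rows that agree on $\pi(i)$. No other factor involves $\pi(i)$. Without a witness, the classes are the same whether or not $j$ is a parent. ∎

Let $H(\cdot)$ denote Shannon entropy, and put $H=H(q)$. Define the tilted law $q^{(\beta)}_a=q_a^\beta e^{-\Lambda(\beta)}$ on $\Sigma$. Its entropy is $\Lambda(\beta)-\beta\Lambda'(\beta)$. By convexity of $\Lambda$, this is non-increasing in $\beta\ge0$, and $H(q^{(2)})\le H_2\le H$. For $0\le s\le t$, put

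$$\psi(s,t)=\sup_{0<\beta\le1}\frac{(t-s)(R-2\Lambda(\beta))-s\Lambda(2\beta)}{2\beta},\qquad
\Psi(s,t)=\begin{cases}tR/2,&H_2\ge R,\\ \psi(s,t),&H_2<R.\end{cases}$$

**Lemma 2.**

1. *$\psi(s,t)\ge\{(t-s)R+sH_2\}/2$, with equality if $s=t$ or $H\ge R/2$.*
2. *$\Psi(s,t)=\min_{0\le u\le s}\psi(u,t)$. In particular, $\Psi(0,1)=\alpha_G$.*
3. *We have*
$$\alpha_G=\begin{cases}R/2,& R/2\le H,\\ \sum_a q^{(\beta)}_a\log(1/q_a)\ \text{ where } H(q^{(\beta)})=R/2,& H<R/2\le\log|\Sigma|,\\ \infty,&\log|\Sigma|<R/2.\end{cases}$$

Proof. (1) Taking $\beta=1$ gives the inequality. The function $-\Lambda(2\beta)/(2\beta)=-\log\|q\|_{2\beta}$ increases with $\beta$. If $H\ge R/2$, the tangent bound $\Lambda(\beta)\ge(1-\beta)H$ gives $(R-2\Lambda(\beta))/(2\beta)\le R/2$. These facts give the cases of equality.

(2) If $H_2\ge R$, use the equality in (1). Otherwise $\psi(\cdot,t)$ is convex and, by (1), smallest at $u=t$. Hence it is non-increasing.

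(3) The derivative of $(R/2-\Lambda(\beta))/\beta$ is $(H(q^{(\beta)})-R/2)/\beta^2$, and $\Lambda(0)=\log|\Sigma|$. ∎

Put $t_*=\min\{1,\alpha/\alpha_O\}$. For an estimated order, let $Inv$ be the fraction of pairs of variables that it puts in the wrong relative position.

**Theorem 1 (Order).** *The minimum of $E[Inv]$ over all estimators tends to $(1-t_*)^2/2$. The algorithm of Section 4 attains this limit.*

**Theorem 2 (Single edges).** *Fix $0<s<t<1$, and let $j=\lceil sd\rceil$, $i=\lceil td\rceil$.*

*(a) If $\Psi<\alpha$ in a neighbourhood of $(s,t)$, then whp the algorithm places $j$ before $i$ and decides correctly whether $j\to i$.*

*(b) If $\Psi(s,t)>\alpha$, then whp the data contain no witness for $(j,i)$. Hence every estimator errs on this edge with probability at least $\min\{\rho,1-\rho\}-o(1)$, even if it is told the order and all other edges.*

The first few tables are small and may happen to ignore a parent. For exact recovery we therefore use the graph $G^\circ$ of those edges $j\to i$ for which the law of $f_i(x)+e_i$ really depends on $x_j$.

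**Theorem 3 (Exact recovery).** *Suppose that $q_a>0$ for all $a$.*

1. *If $\alpha>\alpha_O$, then whp the algorithm returns a topological order of $G^\circ$. If $\alpha<\alpha_O$, every estimator does so with probability tending to zero.*
2. *If $\alpha>\alpha_G$, then whp the algorithm returns $G^\circ$. If $\alpha<\alpha_G$, every estimator does so with probability tending to zero.*

Proofs. See Appendix E. ∎

As in [1], let $Acc$ be the fraction of the $d(d-1)$ off-diagonal entries of the adjacency matrix of $G$ that are estimated correctly.

**Corollary 1.** *Let $U=\{(s,t):0<s<t<1,\ s<t_*,\ \Psi(s,t)>\alpha\}$. The maximum of $E[Acc]$ over all estimators tends to*

$$1-\min\{\rho,1-\rho\}\operatorname{area}(U)-\frac\rho2(1-t_*)^2 .$$

**Corollary 2.** *Suppose that $|\Sigma|^2<m^\rho$, and put $c=(R-2\log|\Sigma|)/(R-\log|\Sigma|)$. Take $j,i$ as in Theorem 2 with $s<ct$. Then whp $X_j$ is almost surely a function of $X_{\pi(i)\setminus\{j\}}$. Thus for a fraction $c-o(1)$ of all pairs, even the exact joint law does not determine the edge.*

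Proofs. See Appendix E. ∎

**Example 1.** Let $H\ge R/2$ and $H_2<2\alpha<R$. Then $Inv\to0$, while $U$ is a triangle of area $(R-2\alpha)^2/\{2R(R-H_2)\}$ at the corner $(0,1)$. The edges from the earliest causes to the latest effects are the last to be learned.

**Example 2.** Table 2 of [1] uses noise supported on two points, with $\rho=1/2$. For that design, $\alpha_G$ is finite if and only if $m\le16$.

## 4. Collision Algorithm

Put $L=\lceil d^{2/3}\rceil$, $K=d^2$ and $\eta=d^{-1/4}$. The algorithm first finds a small set $B$ of early variables. It then uses the values on $B$ to select pairs of rows that behave independently.

For a set $S$ of columns and each $r\le K$, take the lexicographically first pair of distinct rows that agree with row $r$ on $B$ and with each other on $S$. Let $\mathrm{rate}(i,S)$ be the fraction of these $K$ pairs that agree at $i$.

Define $\mathrm{rate}_j(i,S)$ in the same way, but with $B\setminus\{j\}$ in place of $B$, and with the two rows required to differ at $j$. A rate is set to zero if one of its $K$ pairs does not exist.

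> 1. Let $B$ be a set of $3L$ columns on which the largest number of pairs of rows agree.
> 2. Order $B$ and find its edges from its frequency table. Set $A:=B$.
> 3. While some column is outside $A$:
>    - choose $i\notin A$ that maximizes $\max_{S\subseteq A}\mathrm{rate}(i,S)$;
>    - declare $j\in A$ a parent of $i$ unless $\mathrm{rate}_j(i,S)>1/m+\eta$ for some $S\subseteq A$;
>    - append $i$ to $A$.

*Figure 1: The collision algorithm.*

Step 2 uses empirical conditional laws $\hat P$ at observed values. Starting from $A=\emptyset$, it repeatedly appends the $i\in B\setminus A$ that maximizes $\min_{x_A}\sum_a\hat P(X_i=a\mid x_A)^2$. It declares $j\in A$ a parent if two values of $x_A$ that differ only at $j$ give conditional laws more than $\eta$ apart in the maximum norm.

### 4.1. Finding Order and Parent Sets

A set is *ancestral* if it contains the parents of all its elements.

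**Proposition 1.** *Whp, $B$ is ancestral and $[L]\subseteq B\subseteq[5L]$. If $q$ is positive, then whp Step 2 returns a topological order and the edges of $G^\circ$ on $B$.*

Proof. See Appendix B. ∎

**Proposition 2.** *Whp the following holds for all ancestral $A$, all $[L]\subseteq B\subseteq A$, $S\subseteq A$, $i\notin A$ and $j\in A$, whenever the $K$ pairs defining the rate exist.*

1. *If $\pi(i)\subseteq S$, then $\mathrm{rate}(i,S)$ and $\mathrm{rate}_j(i,S)$ are at least $\sigma-\eta$.*
2. *If $\pi(i)\not\subseteq A$, then $\mathrm{rate}(i,S)\le\sigma-(1-\sigma)(\sigma-1/m)+\eta$.*
3. *If $j\in\pi(i)$, then $\mathrm{rate}_j(i,S)\le1/m+\eta$.*

**Proposition 3.** *Let $t\le1$ and $t\alpha_O<\alpha$. Whp the set $A$ in Step 3 is ancestral as long as $|A|\le td$, and each variable placed up to then is within $5L$ of its true position.*

Proofs. See Appendix C. ∎

It remains to supply the pairs that remove false parents. A witness for $(j,i)$ is *anchored at $r$* if both of its rows agree with row $r$ on $[5L]\setminus\{j\}$.

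**Proposition 4.**

1. *Under the assumptions of Theorem 2(a), whp either $j\in\pi(i)$, or $(j,i)$ has a witness anchored at $r$ for every $r\le K$.*
2. *If $q$ is positive and $\alpha>\alpha_G$, then whp such witnesses exist for all $r\le K$, all $i$, and all $j\le i+L$ outside $\pi(i)\cup\{i\}$.*

Proof. See Appendix D. ∎

### 4.2. Computational Complexity

Each rate is found by sorting the rows, so the total time is $2^dn\,d^{O(1)}$. This is polynomial in $n$ for every fixed $\alpha>0$.

The search over $S$ matters. A test that conditions on all the other predecessors of $i$, as the parent test of [1] does, needs two rows that differ only at $j$ on $[i-1]$. If $j$ has $k$ children before $i$, the expected number of such pairs is at most $n^2m^{-k}\sigma^{i-2-k}$. For the longest edges, such a test therefore sees nothing while $2\alpha<R+(1-\rho)H_2$. This is strictly worse than the optimum whenever $H\ge R/2$.

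## 5. Numerical Evaluation

Take $m=4$, $\rho=1/2$ and $q=(1-\varepsilon,\varepsilon/3,\varepsilon/3,\varepsilon/3)$. Then $H=R/2$ at $\varepsilon_0\approx0.0744$, and for $\varepsilon<\varepsilon_0$,

$$\alpha_G=\varepsilon_0\log\frac3\varepsilon+(1-\varepsilon_0)\log\frac1{1-\varepsilon}.$$

Table 1 lists the factor by which each critical size grows when one variable is added. The values come from the formulas, not from simulation. The frequency table grows by a factor of 4.

*Table 1: Growth factors under various $\varepsilon$.*

| $\varepsilon$ | 0.5 | 0.1 | 0.01 | 0.001 | $10^{-9}$ |
|---|---|---|---|---|---|
| order, $e^{\alpha_O}$ | 1.41 | 1.11 | 1.01 | 1.00 | 1.00 |
| graph, $e^{\alpha_G}$ | 1.41 | 1.41 | 1.54 | 1.82 | 5.07 |

## 6. Discussion and Conclusion

The size of the frequency table governs neither task. The order is revealed by rows that agree on a parent set, and weak noise makes these plentiful. An edge is revealed only by rows that separate and yet agree on the remaining parents. For the longest edges this takes about $e^{Rd/2}$ different rows, and weak noise makes different rows scarce.

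The lower bounds are averages over mechanisms, so they also hold in the worst case. The upper bounds hold for all but a vanishing fraction of mechanisms, not for all of them. Both describe exponents as $d\to\infty$, and we make no claim about the algorithm at the values $d\le8$ tested in [1]. Noise laws that vary between variables are left open.

## Appendix A. Regular Graphs and Collision Estimates

Intervals of indexes are sets of integers. Call $G$ *regular* if the following hold.

- (G1) If an interval $I$ lies entirely before or entirely after $k$, the number of neighbours of $k$ in $I$ is within $d^{3/5}$ of $\rho|I|$.
- (G2) Any two disjoint sets of $L$ vertices are joined by an edge.
- (G3) If $w+L<k$ and $i\ne k$, then some $h\in(w,w+L]$ has $w\to h\to k$ and $h\notin\pi(i)$.

The failure probabilities are at most $2d^3e^{-2d^{1/5}}$, $4^d(1-\rho)^{L^2}$ and $d^3(1-\rho^2(1-\rho))^L$. So $G$ is regular whp, and in Appendices A–D we fix a regular $G$. All $o(d)$ terms are uniform in $G$ and in the indexes and words involved.

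By (G3), an ancestral set $A$ that contains $k$ also contains $[k-L-1]$. Hence

$$[\,|A|-L-1\,]\subseteq A\subseteq[\,|A|+L\,]. \tag{1}$$

We use two elementary facts. First, for fixed tables, two independent rows agree at any position with conditional probability at most $\sigma$ given their earlier positions, by Cauchy–Schwarz. Second, suppose two independent draws from a law coincide with probability $\kappa$. The number $C$ of coinciding pairs among $N\ge2$ draws has variance at most $\binom N2\kappa+N^3\kappa^{3/2}$, so

$$\operatorname{Var}C/(EC)^2=O\big(1/(N\sqrt\kappa)\big)\quad\text{if }N\sqrt\kappa\ge1. \tag{2}$$

A *word* $a\in\Sigma^k$ is a value of $(e_1,\dots,e_k)$. Let $q(a)$ be its probability, and let $x(a)$ be the resulting value of $(X_1,\dots,X_k)$. Two words first differ at the same position as their rows do.

**Lemma 3.** *Let $a,a'$ be words of length $k<i$ that first differ at $v$. Let $S$ be $\pi(i)$ with at most one element removed. Given $f_1,\dots,f_v$, the probability that $x(a)$ and $x(a')$ agree on $S\cap(v,k]$ is at most $e^{-R(k-v)+o(d)}$.*

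Proof. Let $D$ consist of the first $L$ positions at which the rows differ, or of all of them if there are fewer. Then $v\in D$, and $D$ has at most $(d+1)^L=e^{o(d)}$ possible values. Fix one. Put $w=\max D$ if $|D|=L$, and $w=k$ otherwise. The rows must agree on

$$J=\{h\in(v,w]\setminus D:v\to h\}\ \cup\ \{h\in S\cap(w,k]:\pi(h)\cap D\ne\emptyset\}.$$

By (G1) and (G2), $|J|\ge\rho(k-v)-O(L)$. Reveal the tables in order. If the positions before $h\in J$ are consistent with $D$, the two rows read different entries of $f_h$, so they agree at $h$ with probability $1/m$. Each $D$ thus contributes at most $m^{-|J|}$. ∎

Let $\nu=q^{(\gamma)}$ with $0\le\gamma\le2$, and let $\tau\le d$. Let $T_\nu(\tau)$ be the set of words of length $\tau$ in which, for every $h$, each letter $b$ occurs within $L$ of $h\nu_b$ times among the first $h$ letters. By Hoeffding's inequality, this set has $\nu$-probability $1-o(1)$. Consequently:

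- $|T_\nu(\tau)|=e^{\tau H(\nu)+o(d)}$;
- each of its words has $q(a)=e^{\tau\Lambda'(\gamma)+o(d)}$;
- at most a fraction $e^{-hH(\nu)+o(d)}$ of its words share a given prefix of length $h$.

Now let $c$ be a word of length $v$, let $a,b$ be independent and uniform in $T_\nu(\tau)$, and let $v\le k\le v+\tau$ and $k<i$. Sum Lemma 3 over the first disagreement of $ca$ and $cb$, and add the case of no disagreement up to $k$. Given $f_1,\dots,f_v$, this yields

$$P\big(x(ca),x(cb)\text{ agree on }\pi(i)\cap[k]\big)\le e^{-(k-v)\min\{H(\nu),R\}+o(d)}. \tag{3}$$

## Appendix B. Proof of Proposition 1

For fixed tables, let $\kappa(B)$ be the probability that two independent rows agree on $B$. Call $B$ *bad* if it contains some $i>L$ but not all the parents of $i$. We claim that there is a constant $\gamma>0$ such that whp every bad set satisfies

$$\kappa(B)\le(1-\gamma)\sigma^{|B|}. \tag{4}$$

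Define a law $Q$ on pairs of rows $X,X'$ position by position. At $k\notin B$, both rows follow the model with independent noises. At $k\in B$, both take the value $f_k(X_{\pi(k)})+\tilde e_k$, where $\tilde e_k\sim q^{(2)}$.

The periods of $q$ form a proper subgroup of $\mathcal M$. Say there is a *mismatch* at $k\in B$ if $f_k(X_{\pi(k)})-f_k(X'_{\pi(k)})$ is not a period. Without a mismatch, two independent rows agree at $k$ with probability $\sigma$, and given agreement they follow $Q$ there. With a mismatch, they agree with probability at most $(1-\gamma_0)\sigma$, where $\gamma_0>0$ depends only on $q$. Decomposing by the first mismatch gives

$$\kappa(B)\le\sigma^{|B|}\big(1-\gamma_0\,Q(\text{some mismatch})\big).$$

Take $i\in B$ with $i>L$ and a parent $j\notin B$. Fix $f_1,\dots,f_{i-1}$, and regard $Z=Q(\text{mismatch at }i)$ as a function of the entries of $f_i$. Since $Q(X_j\ne X_j')\ge1-\sigma$, we have $EZ\ge(1-\sigma)/2$.

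Changing the entry at $z$ changes $Z$ by at most $c_z=Q(X_{\pi(i)}=z)+Q(X'_{\pi(i)}=z)$. Put $\lambda=\max_aq_a^2/\sigma$, so that $\max_aq_a\le\lambda<1$. Then $\sum_zc_z=2$ and $c_z\le2\lambda^{|\pi(i)|}$. McDiarmid's inequality [13], $P(Z\le EZ-x)\le\exp(-2x^2/\sum_zc_z^2)$, gives

$$P\big(Z<(1-\sigma)/4\big)\le\exp\big(-(1-\sigma)^2\lambda^{-|\pi(i)|}/32\big).$$

Since $|\pi(i)|\ge\rho L/2$, a union bound over the $2^d$ sets proves (4).

There are $e^{o(d)}$ sets of size $3L$, and each has $\kappa\ge m^{-3L}$. By (2), whp all their collision counts are within a factor $1+o(1)$ of their means. As $\kappa([3L])=\sigma^{3L}$, the set chosen in Step 1 is not bad.

Let $k=\max B\ge3L$. By (G3), $[L,k-L)\subseteq B$, whence $k\le5L$. By (G1), every vertex of $[L]$ has a child in $(L,2L)\subseteq B$. So $[L]\subseteq B$, and $B$ is ancestral.

Now let $q$ be positive. Every value of $X_{[5L]}$ has probability $e^{-O(L)}$, so whp all conditional probabilities within $[5L]$ are estimated with error $e^{-\Omega(d)}$. Let $A\subset B$ be ancestral in $G^\circ$, and let $i\in B\setminus A$. The law of $X_i$ given $x_A$ is a mixture of shifts of $q$.

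If $A$ contains the $G^\circ$-parents of $i$, this law is a single shift for every $x_A$, with squared norm $\sigma$. Otherwise, for some $x_A$ it gives weight at least $e^{-O(L)}$ to each of two different shifts, and its squared norm is at most $\sigma-e^{-O(L)}$. Step 2 therefore keeps $A$ ancestral in $G^\circ$. Different shifts of $q$ are a constant distance apart, so it also finds the parents. ∎

## Appendix C. Proofs of Propositions 2 and 3

**Proposition 2.** Consider the event that, for every $k>L$, any two of the first $K$ rows differ in at least two positions of $\pi(k)\cap[L]$. It depends only on the columns in $[L]$, and it fails with probability at most $K^2dL\,\sigma^{\rho L/2}$.

Fix $A,B,S,i,j$. Condition on the columns in $A$, and assume the event. The $K$ pairs are now determined. They are disjoint, and different pairs read different entries of every $f_k$ with $k\notin A$. Since $A$ is ancestral, these tables and their noises are independent of the conditioning. So the $K$ indicators of agreement at $i$ are independent.

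Generate the remaining positions of one pair in order. At each position, the rows agree with probability $\sigma$ if their parents agree, and with probability $1/m$ otherwise. The mean of the indicator is therefore $\sigma$ in case 1 and $1/m$ in case 3. In case 2, the rows differ at a parent outside $A$ with probability at least $1-\sigma$, so the mean is at most $\sigma-(1-\sigma)(\sigma-1/m)$.

By Hoeffding's inequality, a deviation of $\eta$ has probability at most $2e^{-2d^{3/2}}$. There are at most $2d^28^d$ rates to consider. ∎

**Proposition 3.** Fix $r\le K$ and $i\le td$. Except with probability $e^{-\Omega(d)}$, at least $ne^{-o(d)}$ other rows share the first $5L$ noise letters of row $r$. Given the tables and those letters, these rows are independent and identically distributed. Two of them agree on $\pi(i)$ with probability at least

$$\max\{\sigma^i,\ m^{-|\pi(i)|}\}\ge e^{-2\alpha_Otd-o(d)}.$$

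By (2) and a union bound, whp the pairs defining $\mathrm{rate}(i,\pi(i))$ exist for all $i\le td$ and all $B\subseteq[5L]$.

Suppose $A$ is ancestral and $|A|+1\le td$. The least $i\notin A$ has $i\le td$ and $\pi(i)\subseteq A$, so its best rate is at least $\sigma-\eta$. By Proposition 2(2), the variable chosen has all its parents in $A$. Induction from Proposition 1, together with (1), completes the proof. ∎

## Appendix D. Proof of Proposition 4

The main step bounds from below the chance that two separated families of rows meet on a parent set.

**Lemma 4.** *Let $v<i$, $\tau=i-1-v$ and $\nu=q^{(\beta)}$ with $0\le\beta\le1$. Condition on $f_1,\dots,f_v$. Let $c^0,c^1$ be words of length $v$ whose rows differ on $\pi(k)\cap[v]$ for every $k\in(v,i)$. Mark each word $c^\iota a$, for $\iota=0,1$ and $a\in T_\nu(\tau)$, with probability $\theta\in(0,1]$, independently of everything else.*

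*Let $S$ be $\pi(i)\cap(v,i)$ with at most one further element of $(v,i)$, and let $\delta\in\mathcal M^S$. Then there are marked words with $x(c^0a)-x(c^1b)=\delta$ on $S$ with probability at least*

$$e^{-o(d)}\min\{1,\Gamma\},\qquad\text{where }\Gamma=\theta^2e^{\tau(2H(\nu)-R)}.$$

Proof. Let $M_\iota(y)$ count the marked words $c^\iota a$ whose row equals $y$ on $S$. Put

$$N=\sum_yM_0(y+\delta)M_1(y),\qquad W=\theta|T_\nu(\tau)|.$$

The functions $M_0$ and $M_1$ are independent, because they use disjoint entries and marks. The law of each is translation invariant. Indeed, for $z$ supported on $(v,i)$, replacing $f_k(x)$ by $f_k(x-z_{\pi(k)})+z_k$ preserves the law of the tables and adds $z$ to every row.

Write $\hat M(\xi)=\sum_yM(y)\omega^{\xi\cdot y}$, where $\omega$ is a primitive $m$th root of unity. By translation invariance, $E[\hat M_\iota(\xi)\overline{\hat M_\iota(\xi')}]=0$ for $\xi\ne\xi'$. Fourier inversion then gives

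$$EN=m^{-|S|}W^2=\Gamma e^{o(d)},\qquad EN^2=m^{-2|S|}\sum_\xi E|\hat M_0(\xi)|^2\,E|\hat M_1(\xi)|^2 .$$

For $\xi\ne0$, let $k$ be the last index with $\xi_k\ne0$. Expand $|\hat M_\iota(\xi)|^2$ over pairs of words. A pair whose rows differ on $\pi(k)$ contributes zero after averaging over $f_k$. By (3),

$$E|\hat M_\iota(\xi)|^2\le W+W^2p_\xi,\qquad p_\xi=e^{-(k-v)\min\{H(\nu),R\}+o(d)}.$$

The same bound holds for $\xi=0$ with $p_0=1$. By (G1), at most $e^{R(k-v)+o(d)}$ vectors $\xi$ have last index $k$. Hence

$$\frac{EN^2}{(EN)^2}\le\frac{2m^{|S|}}{W^2}+2\sum_\xi p_\xi^2\le e^{o(d)}\max\big\{\Gamma^{-1},\,1,\,e^{\tau(R-2H(\nu))}\big\}.$$

The last entry is at most $\Gamma^{-1}$ because $\theta\le1$. Finally, $P(N>0)\ge(EN)^2/EN^2$. ∎

To choose $\beta$, define the continuous function

$$F_\alpha(u,t)=\min_{0\le\beta\le1}\big\{2\beta\alpha+u\Lambda(2\beta)+(t-u)(2\Lambda(\beta)-R)\big\}. \tag{5}$$

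It is negative if and only if $\alpha<\psi(u,t)$. For a minimizer $\beta$, put

$$\mu=q^{(2\beta)},\qquad \nu=q^{(\beta)},\qquad g=\alpha+u\Lambda'(2\beta)+(t-u)\Lambda'(\beta).$$

The derivative of the braces in (5) is $2g$. At a minimizer in $[0,1]$ we therefore have $\beta g=\min\{0,g\}$, and so

$$F_\alpha(u,t)=uH(\mu)+(t-u)(2H(\nu)-R)+2\min\{0,g\}. \tag{6}$$

Fix $r\le K$ and condition on the noises of row $r$. Let $a^*$ be its first $5L$ letters. Adding rows destroys no witness. So, up to an event of probability $e^{-\Omega(n)}$, we may use only a Poisson number, with mean $n/2$, of the rows after the first $K$.

Words $a$ of length $i-1$ then occur independently of each other and of the tables, each with probability at least $\frac14\min\{1,nq(a)\}$. Independent thinning of the occurring words gives marks with a common probability $\theta$.

**Part 1.** Let $j\notin\pi(i)$. We first choose $u\in(0,s)$ with $F:=F_\alpha(u,t)>0$.

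- If $H_2<R$, take $u$ close to $s$, so that $\psi(\cdot,t)<\alpha$ near $u$. The braces in (5) are then positive for $\beta>0$. At $\beta=0$ they are a nonzero affine function of $u$ that is nonnegative on a neighbourhood, and so they are positive there too.
- If $H_2\ge R$, then $\Lambda(\beta)\ge(1-\beta)R$ gives $F_\alpha(0,t)\ge\min\{tR,2\alpha-tR\}>0$. Take $u$ so small that $F>u\log m$.

By (G1), there is an index $w\notin\pi(i)$ with $w=ud+o(d)$. Put $v=w+L$, so that $v<j$. We build witnesses in three steps.

*Common prefixes.* Consider the words $a^*a$ with $a\in T_\mu(w-1-5L)$. Say that two of them, possibly equal, *conflict* if their rows agree on $\pi(k)\cap[w-1]$ for some $k\ge w$. By (3) and Markov's inequality, except with probability $e^{-L}$, the fraction of ordered pairs in conflict is

$$\zeta\le e^{-ud\min\{H(\mu),R\}+o(d)}.$$

By Turán's theorem, a graph with $V$ vertices and average degree $\bar\Delta$ has an independent set of size at least $V/(\bar\Delta+1)$. So there is a set $\mathcal C$ of at least $1/\zeta$ words, no two of which conflict. Condition on $f_1,\dots,f_{w-1}$, which determine $\mathcal C$. Extensions of different members of $\mathcal C$ read disjoint entries of all later tables.

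*Separation.* Fix two letters $b\ne b'$ in $\Sigma$. For $c\in\mathcal C$, let $c^0=c\,b\,b^L$ and $c^1=c\,b'\,b^L$, which have length $v$. We ask that their rows differ exactly on

$$D=\{w\}\cup\{h\in(w,v]:w\to h,\ h\notin\pi(i)\}.$$

Suppose this holds before $h\in(w,v]$. If $\pi(h)$ meets $D$, the difference at $h$ is uniform. Otherwise $h\notin D$, and the rows agree at $h$ automatically. So the request is met with probability at least $m^{-L}$. The rows then agree on $\pi(i)\cap[v]$, and by (G3) they satisfy the hypothesis of Lemma 4.

*Meeting.* For $a\in T_\nu(i-1-v)$ we have $nq(c^\iota a)=e^{gd+o(d)}$, so we may take $\theta=e^{d\min\{0,g\}-o(d)}$. Apply Lemma 4 with $S=(\pi(i)\cap(v,i))\cup\{j\}$ and with $\delta$ the indicator of $j$. A success is a witness anchored at $r$. By (6), $\Gamma=e^{d(F-uH(\mu))+o(d)}$.

The trials for different $c\in\mathcal C$ are independent. The expected number of successes is at least $e^{\chi d-o(d)}$, where

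$$\chi=u\min\{H(\mu),R\}+\min\{0,F-uH(\mu)\}.$$

We check that $\chi>0$. If $H(\mu)\le R$, then $\chi=\min\{uH(\mu),F\}>0$. If $H(\mu)>R$, it suffices to show $F\ge uH(\mu)$. For $H_2\ge R$, this follows from the choice of $u$. For $H_2<R$, the inequality $H(q^{(2)})\le H_2$ forces $\beta<1$. Then $g\ge0$ and $H(\nu)\ge H(\mu)>R$, and (6) applies.

The failure probability is thus at most $e^{-L}+\exp(-e^{\Omega(d)})$. A union bound over $r$ proves Part 1.

**Part 2.** Put $\ell=\max_a\log(1/q_a)$. Choose $\varepsilon\in(0,1/2)$ with $\alpha':=\alpha-2\varepsilon\ell>\alpha_G$, and put $v=\lfloor\varepsilon d\rfloor$. Whp every word of length $2v$ occurs, and hence so does every value of $X_{[2v]}$. This settles all $i\le v$.

Let $i>v$, and condition on $f_1,\dots,f_v$. Put

$$D=\big((5L,v]\setminus\pi(i)\big)\cup\big(\{j\}\cap[v]\big).$$

By (G3), $D$ meets $\pi(k)$ for every $k\in(v,i)$. Consider the pairs $(y,y+1_D)$, where $y\in\mathcal M^v$ extends $x(a^*)$. Choose such pairs greedily, so that rows from different pairs differ on $\pi(k)\cap[v]$ for all $k>v$. By (G1), each choice excludes at most a fraction $e^{-Rv+o(d)}$ of the candidates. We therefore obtain at least $e^{Rv-o(d)}$ pairs.

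Each row in these pairs is $x(c)$ for a word $c$ with $nq(c)\ge e^{\alpha'd}$. Put $t=(i-1-v)/d$. Since $\psi(0,t)=t\alpha_G<\alpha'$, we have $F_{\alpha'}(0,t)\ge0$.

Apply Lemma 4 to each pair, using the minimizer of $F_{\alpha'}(0,t)$. If $j\in(v,i)$, add $j$ to $S$ and let $\delta$ be its indicator. Otherwise take $\delta=0$. By (6), $\Gamma\ge e^{-o(d)}$. The trials are independent, so at least $d$ of them succeed, except with probability $\exp(-e^{\Omega(d)})$.

For $j<i$, each success is an anchored witness. For $j>i$, we have $d$ disjoint anchored pairs that agree on $\pi(i)$, chosen without looking at the noises $e_j$. They all agree at $j$ with probability at most $\sigma^d$. A union bound over $r,i,j$ finishes the proof. ∎

## Appendix E. Proofs of the Theorems and Corollaries

**Theorem 1.** Suppose $t_*<1$. Fix $t\in(t_*,1)$ and put $I=(td,d]$. Two rows share their first $v-1$ noise letters with probability $\sigma^{v-1}$. By Lemma 3, for regular $G$ the probability that some two rows agree on $\pi(i)$ for some $i\in I$ is at most

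$$n^2\sum_{i\in I}\sum_{v\le i}\sigma^{v-1}e^{-R(i-v)+o(d)}\le e^{2(\alpha-t\alpha_O)d+o(d)}\to0 .$$

If no two rows agree on $\pi(i)$, then column $i$ is uniform given the graph and the earlier columns. So the experiment can be coupled, with error $o(1)$, to a *modified experiment* in which the columns in $I$ are replaced by independent uniform ones.

In the modified experiment, the edges inside $I$ and the assignment of the indexes in $I$ to their columns are independent of each other and of the data. This remains true given the indexes of all other columns. Every estimator therefore inverts each pair in $I$ with probability $1/2+o(1)$. Letting $t\downarrow t_*$ gives the lower bound.

For any $t'<t_*$, Proposition 3 shows that whp the algorithm inverts only $o(d^2)$ pairs with a member below $t'd$. Let $t'\uparrow t_*$. Together with the previous paragraph when $t_*<1$, this gives the upper bound. ∎

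**Theorem 2.** (a) By Lemma 2, $t\alpha_O\le\Psi(s,t)<\alpha$. Apply Proposition 3 with a slightly larger $t$. When $i$ is chosen, the set $A$ is ancestral and contains $j$ and $\pi(i)$. If $j\in\pi(i)$, Proposition 2(3) shows that $j$ is kept. Otherwise, Propositions 4(1) and 2(1) give $\mathrm{rate}_j(i,\pi(i))\ge\sigma-\eta$, so $j$ is removed.

(b) Fix a regular $G$. The words $a,a'$ of length $i-1$ behind a witness first differ at some $v\le j$. For every $\beta\in[0,1]$, both occur in the data with probability at most $(n^2q(a)q(a'))^\beta$, independently of the tables. Summing over $a,a'$ and using Lemma 3, a witness exists with probability at most

$$\sum_{v\le j}\ \min_{0\le\beta\le1}n^{2\beta}e^{v\Lambda(2\beta)+(i-v)(2\Lambda(\beta)-R)+o(d)}\le\exp\Big(d\max_{0\le u\le s}F_\alpha(u,t)+o(d)\Big). \tag{7}$$

By Lemma 2(2), $\psi(u,t)>\alpha$ for all $u\le s$, so the maximum is negative. Lemma 1 gives the bound on the error. ∎

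**Theorem 3.** An edge into $i>L$ is missing from $G^\circ$ with probability at most $2^{-m^{|\pi(i)|-1}}$. So whp $G$ and $G^\circ$ have the same edges into all such $i$.

For $\alpha>\alpha_O$, Propositions 1 and 3 with $t=1$ give the order. For $\alpha>\alpha_G\ge\alpha_O$, note that by (G3) every $j\in A$ satisfies $j\le i+L$ when $i$ is chosen. Propositions 1, 2 and 4(2) then give all the parent sets.

For $\alpha<\alpha_O$, take $\lfloor|I|/2\rfloor$ disjoint pairs of indexes in $I$ in the modified experiment. Each is an inverted edge with probability $\rho/2$, independently of the others. So whp at least one is.

For $\alpha<\alpha_G$, lower semicontinuity gives $\Psi>\alpha$ near $(0,1)$. Take $k$ points there with $0<s<t<1$ and distinct $t$. By Theorem 2(b), whp none of the corresponding pairs has a witness. These pairs concern different factors of the likelihood in Lemma 1. Given the data, the order and all other edges, their edges are therefore independent, each with probability $\rho$. The success probability is at most $\max\{\rho,1-\rho\}^k+o(1)$, and $k$ is arbitrary. ∎

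**Corollary 1.** By Theorem 2(b), each pair in $U$ costs at least $\min\{\rho,1-\rho\}-o(1)$ expected errors. In the modified experiment, each of the two entries of a pair of columns in $I$ equals one with posterior probability $\rho/2<1/2$. Such a pair costs at least $\rho$. Summing, and letting $t\downarrow t_*$, gives the upper bound on $E[Acc]$.

To attain it, classify each pair by its estimated positions. Keep the algorithm's decision where $\Psi<\alpha$. In $U$, output the forward edge exactly when $\rho>1/2$. Output no other edges.

The function $\Psi$ is convex and positively homogeneous. Hence its level set at $\alpha$ and the boundaries of these regions have area zero. Also $\Psi(s,t)>\alpha$ whenever $t_*<t<1$. By Proposition 3, whp only $o(d^2)$ pairs are misclassified. Theorem 2(a) and bounded convergence now give the stated limit. ∎

**Corollary 2.** With $\beta=0$, the left side of (7) counts all pairs of words over $\Sigma$, whether or not they occur in the data. Its exponent is

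$$\max_{u\le s}\big\{u\log|\Sigma|+(t-u)(2\log|\Sigma|-R)\big\},$$

which is negative for $s<ct$. So whp no two rows of positive probability form a witness, which is the assertion. ∎
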